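# How Much Can Set-based State Estimation Gain over the Kalman Filter? Sharp Limits on Probabilistic Consistency in Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-based estimator is δ-consistent if its sets, computed causally, contain the true states at all time steps with probability at least 1−δ. The Kalman mean is the best center for one confidence set, but it need not be the best center under this joint requirement. We determine how much it can lose when states and measurements are jointly Gaussian, a setting that includes linear systems with Gaussian process errors at preset inputs. If any δ-consistent estimator stays within prescribed widths, then fixed symmetric convex sets of those widths around the Kalman mean are 2δ-consistent. If it stays within them only in expectation, then those sets, enlarged by 1/(1−3δ), fail with probability at most (e+o(1))δ as δ→0. The constants 2 and e are best possible and do not depend on the horizon or the dimension. For a scalar state without process noise and prescribed widths, we find the optimal estimator. It follows the Kalman mean at a limited rate, and its failure probability equals a *one-sided* Brownian crossing probability. This also gives the exact minimax error of a confidence sequence with prescribed widths for a normal mean with known variance.

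## I. Introduction

A robot that plans around an estimated set needs that set to be correct throughout the task, since one miss can cause a collision. Li et al. [1] formalized this requirement as δ-consistency and met it with the Gaussian Process-Zonotopic Kalman Filter (GP-ZKF). They also showed that, once its safety margins are removed, GP-ZKF is centered at the mean of the stochastic filter GP-EKF [2].

This raises a question that is already nontrivial for linear models. Is the Kalman mean the right center for δ-consistency? More generally, what can an estimator gain by moving, resizing or intersecting its sets as measurements arrive?

The difficulty comes from two features of the definition in [1]: coverage is *joint* over time, and the estimator is *causal*. If either is dropped, Anderson's theorem [3] says that a conditional mean is the best center for fixed symmetric convex sets. With both, an estimator can benefit from placing its new set over the states that its earlier sets have not already excluded.

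Earlier work mostly concerns constructions. The set-based and stochastic paradigms have been related through their gains and covariances [4], [5]. Recent methods give probabilistic set estimates for unknown dynamics [6], bound the probability of leaving a sequence of sets [7], and calibrate Kalman regions over whole trajectories [8]. For a constant state, δ-consistent estimators correspond to confidence sequences [9], [10]. There, known lower bounds identify the iterated-logarithm rate of the widths [11], [12]. We know of no earlier finite-horizon comparison of the Kalman filter with all δ-consistent estimators, and no exact optimum for arbitrary prescribed widths.

For jointly Gaussian models, our contributions are as follows:

- We bound the gain in failure probability of any causal estimator over the Kalman filter. The factor is 2 at equal widths (Thm. 1). It is e+o(1) at equal expected widths, after an enlargement by 1/(1−3δ) (Thm. 2).
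- We give the optimal estimator and its exact failure probability for a scalar state without process noise (Thm. 3), and deduce the minimax confidence sequence for a normal mean (Cor. 2).
- We show that one time-invariant scalar model makes both constants sharp (Thm. 4).

Several tools are borrowed. The basic argument adapts the proof of Lévy's maximal inequality [13] to nonlinear estimators. The sets in Thm. 1(ii) are Vorob'ev quantiles [14]. The rate-limited rule is a discrete version of the bounded-velocity follower [15], and its analysis uses the duality between reflection and absorption [16].

Secs. II–IV give the background, the system and the problem. Sec. V develops the method, Sec. VI proves the guarantees, and Sec. VII proves their sharpness.

## II. Background

*Nomenclature:* $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, and $z(p)=\Phi^{-1}(1-p)$. We write $a_+=\max(a,0)$ and use $\oplus$ for the Minkowski sum. A set $K$ is symmetric if $K=-K$. The process $W$ is a standard Brownian motion.

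### A. Widths and Tubes

For a nonempty compact $X\subset\mathbb R^n$ and a direction $\ell\in\mathbb R^n$, let

$$H(X,\ell)=\max_{x\in X}\ell^\top x,\qquad \operatorname{wid}(X,\ell)=H(X,\ell)+H(X,-\ell).$$

A *tube* is a deterministic sequence $K=(K_1,\dots,K_T)$ of nonempty compact symmetric convex sets, such as zero-centered zonotopes or ellipsoids. The tube $\kappa K$ has the sets $\kappa K_t$.

### B. Gaussian Measure of Convex Sets

Let $\xi$ be a centered Gaussian vector, possibly degenerate.

**Lemma 1** (Ehrhard [17]). *If $C_1,\dots,C_k$ are closed convex sets with $\Pr[\xi\in C_i]>0$, then*

$$\Phi^{-1}\Big(\Pr\big[\xi\in\tfrac1k(C_1\oplus\dots\oplus C_k)\big]\Big)\ge\frac1k\sum_{i=1}^k\Phi^{-1}\big(\Pr[\xi\in C_i]\big).$$

**Lemma 2** (Latała and Oleszkiewicz [18]). *If $C$ is closed, symmetric and convex, and $\Pr[\xi\notin C]\le2\bar\Phi(a)$ with $a>0$, then $\Pr[\xi\notin\kappa C]\le2\bar\Phi(\kappa a)$ for all $\kappa\ge1$.*

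### C. Brownian Motion

For $a,b>0$, Doob's formulas [19] give

$$\Pr[\exists s\ge0: W_s>a+bs]=e^{-2ab},\tag{1}$$

$$\Pr[\exists s\ge0: |W_s|>a+bs]=2\sum_{j\ge1}(-1)^{j+1}e^{-2j^2ab}\ge2e^{-2ab}-2e^{-8ab}.\tag{2}$$

**Lemma 3.** *For $d,s\ge0$, the variables $|d+W_s|$ and $\max\{d+W_s,\ \max_{[0,s]}W\}$ have the same law. This law is stochastically increasing in $d$.*

*Proof.* The case $s=0$ is immediate. For $s>0$ and $a\ge0$, the reflection principle gives

$$\Pr\Big[\max_{[0,s]}W\le a,\ W_s\le a-d\Big]=\Phi\Big(\frac{a-d}{\sqrt s}\Big)-\Phi\Big(\frac{-a-d}{\sqrt s}\Big).$$

The right side equals $\Pr[|d+W_s|\le a]$, and its derivative in $d\ge0$ is nonpositive. ∎

## III. System Formulation

We consider states $x_t\in\mathbb R^n$ and measurements $y_t\in\mathbb R^{n_y}$ for $t=1,\dots,T$.

**Assumption 1.** The variables $(x_t,y_t)_{t\le T}$ are jointly Gaussian, possibly with singular covariance.

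The main example is

$$x_t=A_tx_{t-1}+B_tu_{t-1}+g(\zeta_{t-1})+w_{t-1},\qquad y_t=C_tx_t+h(\zeta_t)+v_t.\tag{3}$$

The matrices, the controls $u_t$ and the inputs $\zeta_t$ are preset. The Gaussian processes $g,h$ describe epistemic uncertainty, and the noises $w,v$ describe aleatoric uncertainty. These and $x_0$ are jointly Gaussian, with arbitrary correlation over time. Unlike in [1], $g$ and $h$ are not evaluated at the unknown state.

Define the *Kalman mean* and its error by

$$\mu_t=\mathbb E[x_t\mid y_1,\dots,y_t],\qquad\varepsilon_t=x_t-\mu_t.$$

For (3), $\mu_t$ is computed by a Kalman filter whose state is augmented with the correlated disturbances. Let $\mathcal Y_t$ be the σ-field generated by $y_1,\dots,y_t$ and an independent random seed.

**Remark 1.** The results also hold when $u_t$ in (3) is $\mathcal Y_t$-measurable. Subtracting the known response to the controls recovers the uncontrolled system. This changes neither $\mathcal Y_t$, nor $\varepsilon_t$, nor any width or volume.

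## IV. Problem Definition

An *estimator* is a sequence of nonempty compact random sets $\hat X_t\subset\mathbb R^n$ such that $\hat X_t$ is $\mathcal Y_t$-measurable. The sets need not be convex, and the estimator need not be linear or recursive. An empty output can always be replaced by a point.

**Definition 1** (δ-consistency, after [1]). The *risk* of an estimator is $\Pr[\exists t\le T: x_t\notin\hat X_t]$. The estimator is *δ-consistent* if its risk is at most δ.

The probability includes $x_0$, $g$ and $h$. Suppose these are independent of the noises, and an estimator has risk at most δ for each fixed $(x_0,g,h)$ in a class of probability $1-\delta_0$. It is then $(\delta+\delta_0)$-consistent in our sense.

For Borel sets $K_1,\dots,K_T$, the *Kalman risk* is the risk of the sets $\mu_t+K_t$:

$$R(K)=\Pr[\exists t\le T:\varepsilon_t\notin K_t].$$

An estimator *fits* a tube $K$ if, almost surely, $\operatorname{wid}(\hat X_t,\ell)\le\operatorname{wid}(K_t,\ell)$ for all $t$ and $\ell$. In particular, every causal choice of translates of the $K_t$ fits $K$. Let $\delta^*(K)$ be the infimum of the risk over estimators that fit $K$.

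**Problem Statement.** Determine how much smaller than $R(K)$ the risk of an estimator can be if it fits $K$, or if only its expected widths are bounded by those of $K$.

## V. Method

We first turn an arbitrary estimator into deterministic sets around the Kalman mean. We then construct an estimator that improves on the Kalman mean.

### A. Conditioning on the Last Exit

Fix a δ-consistent estimator. For $\xi\in\mathbb R^n$, let

$$p_t(\xi)=\Pr[\mu_t+\xi\notin\hat X_t].$$

Past Kalman errors are correlated with the current data, but present and future ones are not. We therefore condition on the *last* time that the Kalman error leaves its set.

**Lemma 4.** *Let $K_1,\dots,K_T$ be Borel sets and let $\alpha>0$.*

*(i) If $p_t(\xi)\ge\alpha$ for all $t$ and all $\xi\notin K_t$, then $R(K)\le\delta/\alpha$.*

*(ii) If the $K_t$ are symmetric and $p_t(\xi)+p_t(-\xi)\ge\alpha$ for all $t$ and all $\xi\notin K_t$, then $R(K)\le2\delta/\alpha$.*

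*Proof.* For $k\ge t$, the error $\varepsilon_k$ is uncorrelated with $y_1,\dots,y_t$. By Assumption 1, the whole vector $(\varepsilon_t,\dots,\varepsilon_T)$ is independent of $\mathcal Y_t$.

Let $L$ be the last $t$ with $\varepsilon_t\notin K_t$, and let $L=0$ if there is none. The pair $(\mathbf 1\{L=t\},\varepsilon_t)$ is a function of $(\varepsilon_t,\dots,\varepsilon_T)$, whereas $(\mu_t,\hat X_t)$ is $\mathcal Y_t$-measurable. The events $\{L=t\}$ are disjoint, so

$$\delta\ge\sum_{t=1}^T\Pr[L=t,\ \mu_t+\varepsilon_t\notin\hat X_t]=\sum_{t=1}^T\mathbb E\big[\mathbf 1\{L=t\}\,p_t(\varepsilon_t)\big].\tag{4}$$

Since $R(K)=\Pr[L\ge1]$, this proves (i).

In case (ii), changing the signs of all the errors preserves their joint law and the value of $L$. We may therefore replace $p_t(\varepsilon_t)$ in (4) by $\frac12\big(p_t(\varepsilon_t)+p_t(-\varepsilon_t)\big)$, which is at least $\alpha/2$ on $\{L=t\}$. ∎

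### B. Quantile Sets

An estimator with small expected widths may occasionally output large sets. We handle this by treating its quantiles separately. For a real random variable $a$ and $\alpha\in(0,1)$, let $q_\alpha(a)=\inf\{b:\Pr[a\le b]\ge\alpha\}$. Define

$$a_t(\ell)=H(\hat X_t-\mu_t,\ell),\qquad K_t^\alpha=\{\xi:\ \ell^\top\xi\le q_\alpha(a_t(\ell))\text{ for all }\ell\}.$$

Each $K_t^\alpha$ is closed and convex.

**Lemma 5.** *(i) For every $\alpha\in(0,1)$, $R(K^\alpha)\le\delta/\alpha$.*

*(ii) Let $0<\delta<1/3$ and $N\ge2$, and put $\eta=(1-3\delta)/N$ and $\alpha_j=\delta+j\eta$. For all $t$ and $\ell$,*

$$\eta\sum_{j=1}^{N-1}\big[q_{\alpha_j}(a_t(\ell))+q_{\alpha_j}(a_t(-\ell))\big]\le\mathbb E\operatorname{wid}(\hat X_t,\ell).$$

*Proof.* (i) If $\xi\notin K_t^\alpha$, then $\ell^\top\xi>q_\alpha(a_t(\ell))$ for some $\ell$. With probability at least α we then have $\ell^\top\xi>a_t(\ell)$, and hence $\mu_t+\xi\notin\hat X_t$. Lemma 4(i) applies.

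(ii) Write $a^\pm=a_t(\pm\ell)$, and let $G=\{a^+\ge0,\ a^-\ge0\}\in\mathcal Y_t$. If $a^+<0$, the estimator fails whenever $\ell^\top\varepsilon_t\ge0$, which has conditional probability at least $1/2$. The case $a^-<0$ is symmetric. Hence $\Pr[G^c]\le2\delta$.

Put $b^\pm=a^\pm\mathbf 1_G$. Then $b^\pm\ge0$ and $b^++b^-\le\operatorname{wid}(\hat X_t,\ell)$. Since $a^\pm=b^\pm$ outside an event of probability at most $2\delta$, we have $q_{\alpha_j}(a^\pm)\le q_{\alpha_j+2\delta}(b^\pm)$. The quantiles of $b^\pm$ are nonnegative and nondecreasing, and $\alpha_{N-1}+2\delta+\eta=1$. Thus

$$\eta\sum_{j=1}^{N-1}q_{\alpha_j}(a^\pm)\le\int_0^1q_\alpha(b^\pm)\,d\alpha=\mathbb E\,b^\pm.$$

Adding the inequalities for the two signs proves (ii). ∎

### C. The Rate-Limited Estimator

In this subsection the state is a constant scalar, $x_t=x$. Let $s_t=\operatorname{Var}\varepsilon_t$, so that $s_1\ge\dots\ge s_T$. Set $s_{T+1}=0$ and $\mu_{T+1}=x$. For $2\le t\le T+1$, the increment

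$$\nu_t=\mu_t-\mu_{t-1}\sim\mathcal N(0,s_{t-1}-s_t)\tag{5}$$

is independent of $\mathcal Y_{t-1}$.

Take $K_t=[-r_t,r_t]$ with $r_1\ge\dots\ge r_T>0$, and put $\Delta_t=r_{t-1}-r_t$. The *rate-limited estimator* outputs $[c_t-r_t,c_t+r_t]$, where

$$c_1=\mu_1,\qquad c_t=\text{the point of }[c_{t-1}-\Delta_t,\ c_{t-1}+\Delta_t]\text{ nearest to }\mu_t.\tag{6}$$

It moves toward the Kalman mean as far as it can while keeping its intervals nested.

**Lemma 6.** *The rate-limited estimator has the least risk among all estimators that fit $K$.*

*Proof.* Take any estimator that fits $K$. Let $I_1$ be the leftmost closed interval of length $2r_1$ containing $\hat X_1$. For $t\ge2$, let $I_t$ be the leftmost closed subinterval of $I_{t-1}$ of length $2r_t$ containing $\hat X_t\cap I_{t-1}$. It exists because that set is empty or has diameter at most $2r_t$.

If $x\in\hat X_t$ for all $t$, then $x\in I_t$ for all $t$. It therefore suffices to consider nested intervals. Their centers $b_t$ satisfy $|b_t-b_{t-1}|\le\Delta_t$, and their risk is $\Pr[|x-b_T|>r_T]$.

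For such centers,

$$|\mu_t-b_t|\ge\big(|\mu_{t-1}-b_{t-1}+\nu_t|-\Delta_t\big)_+,\tag{7}$$

with equality when $b=c$. Given $\mathcal Y_{t-1}$, the law of the right side depends only on $|\mu_{t-1}-b_{t-1}|$. By Lemma 3, it is stochastically increasing in this quantity.

Since $|\mu_1-c_1|=0$, induction shows that $|\mu_t-b_t|$ stochastically dominates $|\mu_t-c_t|$ for every $t\le T$. A final application of Lemma 3, with $\nu_{T+1}$, shows that $|x-b_T|$ stochastically dominates $|x-c_T|$. ∎

**Lemma 7.** *Whenever the increments in (5) are independent and have the stated laws, the risk of the rate-limited estimator is*

$$\Pr\big[\exists t\le T,\ \exists s\in[s_{t+1},s_t]:\ W_s>r_t\big].\tag{8}$$

*Proof.* Let $D_t=|\mu_t-c_t|$ and $U_{t+1}=|\mu_{t+1}-c_t|$. Then $D_1=0$ and $D_t=(U_t-\Delta_t)_+$ for $2\le t\le T$. Given $\nu_2,\dots,\nu_t$, the variable $U_{t+1}$ has the law of $|D_t+\nu_{t+1}|$.

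By Lemma 3, we obtain a chain with the same law by setting

$$U_{t+1}=\max\Big\{D_t+W_{s_t},\ \max_{[s_{t+1},s_t]}W\Big\}-W_{s_{t+1}}.\tag{9}$$

Indeed, $D_t$ then depends only on the increments of $W$ in $[s_t,s_1]$, while step (9) uses the independent increments in $[s_{t+1},s_t]$.

Let $M_t=\max_{k\le t}\big(\max_{[s_{k+1},s_k]}W-r_k\big)$. We claim that

$$U_{t+1}=M_t+r_t-W_{s_{t+1}}.$$

For $t=1$, this follows from $D_1=0$. If it holds for $t-1$, then $D_t+W_{s_t}=\max\{M_{t-1}+r_t,\ W_{s_t}\}$, and (9) gives it for $t$.

Since $W_{s_{T+1}}=0$, we obtain $U_{T+1}=M_T+r_T$. The risk is $\Pr[U_{T+1}>r_T]=\Pr[M_T>0]$, which is (8). ∎

## VI. Theoretical Guarantees

The first two theorems hold in every dimension and for every horizon.

**Theorem 1.** *Under Assumption 1, let $\hat X$ be δ-consistent.*

*(i) Let $K$ be a tube and $\alpha\in(0,1]$. If $\Pr[\operatorname{wid}(\hat X_t,\ell)\le\operatorname{wid}(K_t,\ell)]\ge\alpha$ for each $t$ and $\ell$, then $R(K)\le2\delta/\alpha$. In particular, every tube satisfies*

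$$\tfrac12R(K)\le\delta^*(K)\le R(K).\tag{10}$$

*(ii) For each $\alpha\in(0,1)$, there are deterministic Borel sets $K_t$ with $R(K)\le\delta/\alpha$ and $\operatorname{vol}K_t\le\mathbb E[\operatorname{vol}\hat X_t]/(1-\alpha)$ for all $t$.*

*Proof.* (i) If $\xi\notin K_t$, there is an $\ell$ with $2\ell^\top\xi>\operatorname{wid}(K_t,\ell)$. With probability at least α, the set $\hat X_t$ is too narrow in this direction to contain both $\mu_t+\xi$ and $\mu_t-\xi$. Thus $p_t(\xi)+p_t(-\xi)\ge\alpha$, and Lemma 4(ii) applies. Taking $\alpha=1$ gives the lower bound in (10). The sets $\mu_t+K_t$ give the upper bound.

(ii) Apply Lemma 4(i) to $K_t=\{\xi:p_t(\xi)<\alpha\}$. By Fubini's theorem,

$$(1-\alpha)\operatorname{vol}K_t\le\int\big(1-p_t(\xi)\big)\,d\xi=\mathbb E[\operatorname{vol}\hat X_t].\qquad∎$$

By (10), one Gaussian probability determines the optimal risk over all causal estimators to within a factor of two. This probability can be estimated offline by simulating Kalman errors. The comparison can also be made at equal risk.

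**Corollary 1.** *Under Assumption 1, suppose a δ-consistent estimator fits a tube $K$, with $0<\delta<1/2$. Then the sets $\mu_t+\kappa K_t$ are δ-consistent for $\kappa=z(\delta/2)/z(\delta)$.*

*Proof.* Thm. 1 gives $R(K)\le2\bar\Phi(z(\delta))$. Apply Lemma 2 to $K_1\times\dots\times K_T$. ∎

The factor κ is below $1.20$ for $\delta=0.05$ and below $1.11$ for $\delta=0.01$.

We next allow the estimator to trade width between different measurement sequences, as estimators that intersect sets do.

**Theorem 2.** *Under Assumption 1, let $\hat X$ be δ-consistent with $0<\delta<1/3$. Let $K$ be a tube with $\mathbb E\operatorname{wid}(\hat X_t,\ell)\le\operatorname{wid}(K_t,\ell)$ for all $t$ and $\ell$. Then*

$$R\Big(\frac{K}{1-3\delta}\Big)\le\Psi(\delta):=\bar\Phi\Big(\frac1{1-3\delta}\int_\delta^{1-2\delta}z(\delta/\alpha)\,d\alpha\Big).$$

*Moreover, $\Psi(\delta)/\delta\to e$ as $\delta\to0$.*

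*Proof.* We use the notation of Lemma 5. Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)$ and $C_j=K_1^{\alpha_j}\times\dots\times K_T^{\alpha_j}$. By Lemma 5(i) and symmetry, each of $C_j$ and $-C_j$ contains ε with probability at least $1-\delta/\alpha_j>0$. Form the average

$$C=\frac1{2(N-1)}\bigoplus_{j=1}^{N-1}\big(C_j\oplus(-C_j)\big).$$

By Lemma 1,

$$\Pr[\varepsilon\notin C]\le\bar\Phi\Big(\frac1{N-1}\sum_{j=1}^{N-1}z(\delta/\alpha_j)\Big).\tag{11}$$

By Lemma 5(ii), every $(\xi_1,\dots,\xi_T)\in C$ satisfies, for all $t$ and $\ell$,

$$\ell^\top\xi_t\le\frac{\mathbb E\operatorname{wid}(\hat X_t,\ell)}{2(N-1)\eta}\le\kappa_NH(K_t,\ell),\qquad\kappa_N=\frac{N}{(N-1)(1-3\delta)}.$$

Hence $\xi_t\in\kappa_NK_t$, and the right side of (11) bounds $R(\kappa_NK)$.

As $N\to\infty$, the sets $\kappa_NK_t$ decrease to $K_t/(1-3\delta)$. The function $\alpha\mapsto z(\delta/\alpha)$ is monotone and integrable on $(\delta,1-2\delta)$, so the averages in (11) converge to the average in $\Psi(\delta)$. This proves the bound. The limit of $\Psi(\delta)/\delta$ is computed in the Appendix. ∎

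Some enlargement is unavoidable in Thm. 2. Take $T=1$, $x_1\sim\mathcal N(0,I_n)$ and an uninformative measurement. With probability $\delta/2$, output a point. Otherwise, output the centered ball of probability $1-\delta/2$. This estimator is δ-consistent, but the ball with its expected widths has coverage tending to zero as $n\to\infty$.

For a constant scalar state, we can replace the bounds (10) by an equality.

**Theorem 3.** *Under Assumption 1, let $x_t=x\in\mathbb R$, $s_t=\operatorname{Var}\varepsilon_t$ and $s_{T+1}=0$. Let $K_t=[-r_t,r_t]$ with $r_1\ge\dots\ge r_T>0$. Then*

$$\delta^*(K)=\Pr\big[\exists t\le T,\ \exists s\in[s_{t+1},s_t]:\ W_s>r_t\big],$$

*and the rate-limited estimator (6) attains this value.*

*Proof.* Combine Lemmas 6 and 7. ∎

The Kalman errors have the joint law of $(W_{s_t})_{t\le T}$, since $\operatorname{Cov}(\varepsilon_k,\varepsilon_t)=s_t$ for $k\le t$. Thus $R(K)=\Pr[\exists t:|W_{s_t}|>r_t]$. The Kalman intervals pay for crossings of both boundaries at the grid points. The optimal intervals pay for crossings of one boundary in continuous time.

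**Remark 2.** Monotonicity of the radii is no restriction. An estimator can intersect its successive outputs, so replacing $r_t$ by $\min_{k\le t}r_k$ leaves $\delta^*$ unchanged. Scalar dynamics $x_t=A_tx_{t-1}$ with $A_t\ne0$ reduce to a constant state on dividing $x_t$ and $r_t$ by $A_1\cdots A_t$ and its absolute value, respectively.

The same estimator is optimal when no prior is available.

**Corollary 2.** *Let $y_1,y_2,\dots$ be independent $\mathcal N(\theta,1)$ variables with $\theta\in\mathbb R$ unknown, and let $r_1\ge r_2\ge\dots>0$. Over all estimators with $\operatorname{diam}\hat X_t\le2r_t$,*

$$\min_{\hat X}\ \sup_\theta\ \Pr\nolimits_\theta[\exists t\ge1:\theta\notin\hat X_t]=\Pr\big[\exists\tau\in[1,\infty):\ W_\tau/\tau>r_{\lfloor\tau\rfloor}\big].$$

*The minimum is attained by (6) with the sample mean in place of $\mu_t$.*

*Proof.* Fix $T$. Let $\mu_t$ be the sample mean for $t\le T$, and let $\mu_{T+1}=\theta$. For every θ, the sequence $(\mu_t-\theta)_{t\le T}$ has the law of $(W_{1/t})_{t\le T}$. Lemma 7 therefore applies with $s_t=1/t$, and the risk of (6) up to time $T$ is (8).

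Conversely, the worst-case risk of any estimator is at least its risk under the prior $\theta\sim\mathcal N(0,S)$. By Thm. 3, this is at least (8) with $s_t=1/(t+1/S)$. Let $S\to\infty$. Continuity of $W$ and Fatou's lemma give the lower bound (8) with $s_t=1/t$.

As $T\to\infty$, the events in (8) increase to $\{\exists s\in(0,1]:W_s>r_{\lfloor1/s\rfloor}\}$. The result follows because $\tau W_{1/\tau}$ is a Brownian motion. ∎

Thus a nonincreasing boundary that gives a *one-sided* confidence sequence for a Brownian drift also gives a *two-sided* one for a normal mean, at the same error level, once the centers are rate-limited.

## VII. Example and Result

We now show that the constants in Thms. 1 and 2 cannot be lowered. For an integer $k\ge2$, consider

$$x_t=x\sim\mathcal N(0,k),\qquad y_t=x+v_t,\qquad v_t\sim\mathcal N(0,k^3),\qquad T=k^4,\tag{12}$$

where $x$ and the noises are independent.

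**Theorem 4.** *(i) For every $\delta\in(0,1/2)$ and every $c<2-2\delta^3$, some model (12) has a tube $K$ with $\delta^*(K)\le\delta$ and $R(K)>c\delta$.*

*(ii) For every $c<e$ and all sufficiently small δ, some model (12) has a δ-consistent estimator whose expected widths equal those of a tube $K$ with $R(K/(1-3\delta))>c\delta$.*

*Proof.* Here $s_t=(1/k+t/k^3)^{-1}$. These points divide $[0,k]$ into intervals of length at most $1/k$. We represent $\varepsilon_t$ as $W_{s_t}$ and use the radii $r_t=A+s_t/2$, with $A>0$.

(i) Let $A=\ln(1/\delta)$ and $K_t=[-r_t,r_t]$. For $s\in[s_{t+1},s_t]$ we have $r_t\ge A+s/2$. Thm. 3 and (1) give $\delta^*(K)\le e^{-A}=\delta$.

If $|W_s|>A+s/2$ at some $s$, the same inequality holds at a grid point for all large $k$. Fatou's lemma and (2) give

$$\liminf_{k\to\infty}R(K)\ge2\delta-2\delta^4.$$

(ii) Let $A=\ln(2/\delta)$, and take the running intersection

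$$\hat X_t=\bigcap_{j\le t}[\mu_j-r_j,\ \mu_j+r_j],$$

replaced by a point if it is empty. By (1), its risk is at most $2e^{-A}=\delta$. Define

$$E_t^\pm=\max_{j\le t}\big[\pm(W_{s_j}-W_{s_t})-(s_j-s_t)/2\big].$$

Since $\mu_j-\mu_t=W_{s_t}-W_{s_j}$ and $r_t\ge A$,

$$\operatorname{diam}\hat X_t=(2r_t-E_t^+-E_t^-)_+\le2r_t-\min(E_t^+,A)-\min(E_t^-,A).$$

Consider the times with $s_t\le k/2$. The shifted grid $\{s_j-s_t:j\le t\}$ starts at $0$, has mesh at most $1/k$, and extends at least to $k/2-1/k$. Along any sequence of such times with $k\to\infty$, the variable $E_t^\pm$ therefore converges in law to $\sup_{s\ge0}(W_s-s/2)$. By (1), this supremum is exponential with mean one. Hence $\mathbb E\min(E_t^\pm,A)\to1-e^{-A}$, uniformly over these times.

Let $K_t$ be the symmetric interval of length $\mathbb E\operatorname{diam}\hat X_t$. For large $k$ and $s_t\le k/2$, its radius is at most $A-1+\delta+s_t/2$. As in (i), Fatou's lemma and (2) give

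$$\liminf_{k\to\infty}R\Big(\frac K{1-3\delta}\Big)\ge2e^{-A'}-2e^{-4A'},\qquad A'=\frac{A-1+\delta}{(1-3\delta)^2}.$$

As $\delta\to0$, we have $A'=A-1+o(1)$, so the lower bound is $(e+o(1))\delta$. ∎

Table I summarizes the two comparisons. In both, a simple scalar estimator asymptotically achieves the largest gain that is possible in any jointly Gaussian model.

**Table I.** Kalman-centered sets compared with an arbitrary δ-consistent estimator.

| Quantity matched | Enlargement | Worst-case Kalman risk | Extremal estimator |
|---|---|---|---|
| Widths | none | between $2\delta-2\delta^4$ and $2\delta$ | rate-limited |
| Expected widths | $1/(1-3\delta)$ | $(e+o(1))\delta$ | running intersection |

## VIII. Conclusion and Future Work

In jointly Gaussian models, the Kalman mean need not be the optimal center for δ-consistency, but its loss is bounded by universal constants. Moving the sets can at most halve the risk. Also adapting their widths to the data can divide it by about e at most, for small δ and up to a vanishing enlargement. For a scalar state without process noise, rate-limiting the Kalman mean is exactly optimal at prescribed widths.

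Some distributional assumption is necessary. For independent, unobserved Bernoulli(1/3) states, the interval $[0,1]$ never fails, while the interval of the same width around the mean has risk $1-(2/3)^T$. Our proofs need future errors to be independent of past data, which generally fails when a Gaussian process is evaluated at the unknown state, as in [1]. We leave that case open, along with the exact optimum under process noise.

## IX. Appendix

We prove that $\Psi(\delta)/\delta\to e$. Put $r=z(\delta)$ and $\Lambda=-\ln\bar\Phi$. The function Λ is convex and increasing, and $\Lambda'(a)/a\to1$ as $a\to\infty$. For fixed $\alpha\in(0,1)$ and $\delta<\alpha$,

$$\Lambda(r)-\Lambda(z(\delta/\alpha))=\ln(1/\alpha).$$

Hence $r\,(r-z(\delta/\alpha))\to\ln(1/\alpha)$ as $\delta\to0$.

For $2\delta\le\alpha<1$, we have $0\le z(\delta/\alpha)<r$. By convexity, the slope of Λ over $[z(\delta/\alpha),r]$ is at least its slope over $[0,r]$. The latter is at least $r/2$, because $\bar\Phi(r)\le\frac12e^{-r^2/2}$. Thus

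$$0\le r\,(r-z(\delta/\alpha))\le2\ln(1/\alpha).$$

The range $\delta<\alpha<2\delta$ contributes $r\delta\int_1^2(r-z(1/b))\,db=O(\delta r^2)=o(1)$ to the integral below. By dominated convergence,

$$r\int_\delta^{1-2\delta}\big(r-z(\delta/\alpha)\big)\,d\alpha\to\int_0^1\ln(1/\alpha)\,d\alpha=1.$$

Therefore $\Psi(\delta)=\bar\Phi\big(r-(1+o(1))/r\big)=(e+o(1))\bar\Phi(r)=(e+o(1))\delta$. ∎
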